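\documentclass[leqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{exam}[theo]{Example}
\newtheorem{rem}[theo]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\y}{\mathbf y}
\newcommand{\Y}{\mathbf Y}
\newcommand{\dl}{\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title[A short proof of the PMP on the belief space]{A Short Proof of the Pontryagin Maximum Principle on the Belief Space for Control with Discrete Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hidden diffusion is steered in continuous time on the basis of finitely many noisy measurements, whose quality is also controlled. Bayer, Ben Naamia, von Schwerin and Tempone obtained a Pontryagin maximum principle for this problem, with the posterior law (belief) as state and the cost-to-go as adjoint. Their argument uses an It\^o identity for the cost difference of two policies over the whole horizon, followed by a joint limit in time and in the observation history.

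We give a shorter proof that needs neither. Conditioning at the start of a needle variation yields one inequality. At a measurement time, this inequality is already the minimum condition. Between measurements, one elementary limit turns it into the minimum condition, and the same limit produces the adjoint equation.

The original statement leaves regularity implicit. We assume Lipschitz dynamics, continuous coefficients and running cost of polynomial growth, finite moments, continuity in the sensing action, and a cost-to-go with two continuous, polynomially bounded state derivatives. The optimality conditions then hold almost everywhere, and pointwise under the continuity that the original argument uses. An example shows that a Lagrangian variant, with a normalisation term in the adjoint jump, is not a necessary condition.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

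A patient is treated continuously but tested occasionally, and a vehicle keeps moving between two position fixes. In such problems each decision rests on a finite list of noisy measurements. The controller may also pay for a better measurement, so that steering and sensing have to be optimised together.

Bayer, Ben Naamia, von Schwerin and Tempone \cite[Proposition~2.11]{BBST} give necessary conditions for this problem. The belief evolves forward, the cost-to-go evolves backward, and each of the two controls minimises a Hamiltonian averaged over the belief. The purpose of this paper is to derive that system directly from the Markov property and Dynkin's formula.

\subsection{Literature review}

Minimum conditions for a conditionally averaged Hamiltonian go back at least to Fleming \cite{Fleming}. For continuous observations, Baras, Elliott and Kohlmann \cite{BEK} derive one from stochastic flows. Confortola and Fuhrman \cite{CF} treat controlled Markov chains by applying the general stochastic maximum principle to the filter. For discrete observations, dynamic programming is developed in \cite{BDRT} and the maximum principle in \cite{BBST}. The sequel \cite{BBST2} builds a numerical method on the same Hamiltonians and refers to \cite{BBST} for the principle. We know of no other proof for this model.

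The proof in \cite[Appendix~A.1]{BBST} starts from the backward equation for the cost-to-go. It applies It\^o's formula to this function along the trajectory of a second policy, and sums over all intervals and observation jumps. The resulting cost-difference identity involves the perturbed belief, and is localised by shrinking a time interval and a set of histories together. The closest related arguments also pass through such an identity: see Tottori and Kobayashi \cite[Lemma~1 and Theorem~1]{TK} for memory-limited control, and Chertovskih, Pogodaev, Staritsyn and Aguiar \cite{CPSA} for Markovian and open-loop controls.

The ideas used here have their own history. Comparing a policy with ``deviate once, then resume'' is the basis of Howard's policy improvement \cite{Howard}. For fully observed diffusions, Jia and Zhou \cite{JZ} expand the cost of such a deviation to first order in its duration. Freezing the cost-to-go at the later end of a short interval is the classical way to derive a backward equation \cite{Kolmogorov}. We show that these devices suffice for the whole system of \cite{BBST}, once the history is fixed before the short-time limit is taken.

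\subsection{Our contribution}

First, we prove the maximum principle (Theorem~\ref{thm:pmp}) without the It\^o identity. Fix a history, and let $\bar\mu$ and $\bar U$ be the belief and cost-to-go of a locally optimal policy. Let $Q^\ve_t(\gamma)$ be the cost of using the control path $\gamma$ on $[t,t+\ve)$ and then resuming that policy. Between measurements, the proof consists of the three relations
\[
Q^\ve_t(\bar\alpha)=\bar U_t,\qquad
\pair{Q^\ve_t(a)}{\bar\mu_t}\ge\pair{Q^\ve_t(\bar\alpha)}{\bar\mu_t},\qquad
\frac{Q^\ve_t(\gamma)-\bar U_{t+\ve}}{\ve}\longrightarrow f_t(\cdot,\gamma_t)+\G_{t,\gamma_t}\bar U_t,
\]
where $a$ is a constant action, $f$ the running cost and $\G$ the generator. The first and third give the adjoint equation. The second and third give the minimum condition. The argument for the second also gives the sensing condition. No perturbed belief appears, and stochastic calculus is applied only to a function of the state alone, on an interval without measurements.

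Second, we make the hypotheses explicit. Apart from the Lipschitz, continuity, growth and integrability conditions stated in Section~\ref{sec:posoc}, we require two continuous state derivatives of $\bar U$. These are the derivatives that occur in the statement. Differentiability of $\bar U$ in time, almost everywhere, is a conclusion, and nothing is assumed continuous in the history. The diffusion may be controlled and degenerate, and the action sets need not be convex or bounded.

Third, we explain why this is the form of the principle to prove. The Lagrangian variant \cite[Proposition~2.12]{BBST} has an additional term in the adjoint jump. Example~\ref{ex:lagrange} shows that it fails as printed.

\subsection{Organization of the paper}

Section~\ref{sec:posoc} sets up the model, states the optimality system and examines the Lagrangian variant. Section~\ref{sec:conclusion} describes the scope of the result. The complete proof is in Appendix~\ref{app:proof}.

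\subsection{Notation}

Let $0=t_0<t_1<\dots<t_N<t_{N+1}=T$. Measurements $Y_{t_n}\in\R^{d_y}$ arrive at $t_1,\dots,t_N$. We write $\Y^{[n]}=(Y_{t_1},\dots,Y_{t_n})$ for the history and $\y$ for a value of it. For $n=0$ there is only the empty history. The symbol $t_n^-$ denotes the time $t_n$ before the measurement is paid for and read, and $t_n$ denotes that time afterwards. We put $\pair{\varphi}{\mu}=\int\varphi\,\dl\mu$. All given sets and functions are Borel, and constants $C$ may change from line to line.

\section{Optimal Control of a Diffusion under Discrete Partial Observations}
\label{sec:posoc}

\subsection{Problem formulation}

The hidden state $X_t\in\R^{d_x}$ solves
\begin{equation}\label{eq:sde}
\dl X_t=b_t(X_t,\alpha_t)\,\dl t+\sigma_t(X_t,\alpha_t)\,\dl W_t,\qquad X_0\sim\mu_0 .
\end{equation}
The initial state, the Wiener process $W$ and the measurement noises are mutually independent. Given the whole past up to $t_{n+1}^-$, the measurement $Y_{t_{n+1}}$ has Lebesgue density $\pi_{n+1}(\,\cdot\mid X_{t_{n+1}},\Y^{[n]},\beta_{n+1})$. The actions $\alpha_t$ and $\beta_{n+1}$ lie in sets $\cA\subset\R^{d_\alpha}$ and $\cB\subset\R^{d_\beta}$. The generator for the action $a$ is
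\[
\G_{t,a}\varphi=b_t(\cdot,a)\cdot\nabla\varphi+\tfrac12\operatorname{tr}\big(\sigma_t\sigma_t^\top(\cdot,a)\nabla^2\varphi\big).
\]
We omit the memory variable of \cite{BBST}, which does not enter the maximum principle.

\subsubsection{Policies and objective}

Fix an exponent $p\ge2$. A \emph{policy} $u=(\alpha,\beta)$ consists of Borel maps $(t,\y)\mapsto\alpha_t(\y)\in\cA$, for $t\in[t_n,t_{n+1})$ and $n\le N$, and $\y\mapsto\beta_{n+1}(\y)\in\cB$, for $n<N$. They are evaluated at $\y=\Y^{[n]}$. We require each path $t\mapsto\alpha_t(\y)$ to be in $L^p$. The cost is
\[
J(u)=\E\Big[\int_0^Tf_t(X_t,\alpha_t)\,\dl t+\sum_{n=1}^Nc_n(X_{t_n},\beta_n)+g(X_T)\Big].
\]
A policy is \emph{admissible} if this expectation is finite with $|f|,|c_n|,|g|$ in place of $f,c_n,g$.

\begin{defi}[Needle optimality]\label{def:needle}
Let $\bar u$ be admissible and let $B$ be a Borel set of histories of length $n$. A \emph{needle on $B$} changes the maps of $\bar u$, for $\y\in B$ only, in one of two ways:
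\begin{itemize}
\item it uses a constant $a\in\cA$ on an interval $[t,t+\ve)$, where $t_n<t<t+\ve<t_{n+1}$; or
\item it uses a constant $\beta\in\cB$ at the measurement time $t_{n+1}$.
\end{itemize}
The policy $\bar u$ is \emph{needle optimal} if for every $n$, every history $\y_0$ and every choice of $(t,a)$ or $\beta$, there is $\delta>0$ with the following property. Whenever $\ve<\delta$ and $B$ is a Borel neighbourhood of $\y_0$ inside the open $\delta$-ball about $\y_0$, the needle $u$ is admissible and $J(u)\ge J(\bar u)$.
\end{defi}

The definition in \cite{BBST} takes admissibility of needles for granted and is phrased with families of neighbourhoods $B_\ve\downarrow\{\y_0\}$. It implies ours. Indeed, if no $\delta$ worked, we could successively choose improving needles with $\ve_k$ strictly decreasing to $0$ and $B_k\downarrow\{\y_0\}$, and these belong to a single such family.

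\subsubsection{Coefficients and standard facts}

\begin{assu}[Data]\label{as:data}
The functions $b,\sigma,f$ are continuous in $(t,x,a)$, and $b,\sigma$ are Lipschitz in $x$ uniformly in $(t,a)$. The law $\mu_0$ has a finite $p$-th moment, and
\[
|b_t(x,a)|+|\sigma_t(x,a)|\le C(1+|x|+|a|),\qquad |f_t(x,a)|\le C(1+|x|+|a|)^p .
\]
\end{assu}

We use the following textbook consequences \cite[Chapter~2]{Krylov}. For a deterministic $\cA$-valued path $\gamma\in L^p$, equation \eqref{eq:sde} with control $\gamma$ and $X_t=x$ has a unique strong solution. It is a continuous Markov process whose law is measurable in $x$ and in any Borel parameter of $\gamma$. Writing $\E^\gamma_{t,x}$ for its expectation, we have
\begin{equation}\label{eq:moment}
\E^\gamma_{t,x}\sup_{t\le s\le r}|X_s|^p\le C\Big(1+|x|^p+\int_t^r|\gamma_s|^p\,\dl s\Big).
\end{equation}
If $\varphi\in C^2(\R^{d_x})$ and $|\nabla^2\varphi(x)|\le C(1+|x|)^{p-2}$, then Dynkin's formula holds:
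\begin{equation}\label{eq:dynkin}
\E^\gamma_{t,x}\,\varphi(X_r)-\varphi(x)=\E^\gamma_{t,x}\int_t^r\G_{s,\gamma_s}\varphi(X_s)\,\dl s .
\end{equation}
(Stop It\^o's formula on leaving a ball, and remove the stopping by \eqref{eq:moment} and dominated convergence.) Under any policy the system is constructed one interval at a time, and the pair formed by the state and the history is Markov.

\subsection{Belief, cost-to-go and Hamiltonians}

Fix an admissible policy $\bar u=(\bar\alpha,\bar\beta)$, and let $\nu_n$ be the law of $\Y^{[n]}$ under it. For $t$ from $t_n$ to $t_{n+1}^-$, the \emph{belief} $\bar\mu_t(\cdot\mid\y)$ is the conditional law of $X_t$ given $\Y^{[n]}=\y$. A version is fixed in Step~1 of the proof. The \emph{cost-to-go} is
\[
\bar U_t(x,\y)=\E\Big[\int_t^Tf_s(X_s,\bar\alpha_s)\,\dl s+\sum_{i=n+1}^Nc_i(X_{t_i},\bar\beta_i)+g(X_T)\Bigm|X_t=x,\ \Y^{[n]}=\y\Big],
\]
computed for the system restarted from $(x,\y)$ under $\bar u$. The continuous and discrete Hamiltonians, before averaging over the belief, are
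\begin{align*}
H_t(x,\y;a)&=f_t(x,a)+\G_{t,a}\bar U_t(x,\y),\\
Q_{n+1}(x,\y;\beta)&=c_{n+1}(x,\beta)+\int_{\R^{d_y}}\bar U_{t_{n+1}}\big(x,(\y,y)\big)\,\pi_{n+1}(y\mid x,\y,\beta)\,\dl y .
\end{align*}
We drop $\y$ from the notation when it is fixed.

\begin{assu}[Regularity of the Hamiltonians]\label{as:reg}
The expectations defining $\bar U$ converge absolutely. For each $n$ and $\nu_n$-almost every $\y$:
\begin{enumerate}
\item[(i)] the state derivatives $\nabla\bar U$ and $\nabla^2\bar U$ exist and are continuous on $(t_n,t_{n+1})\times\R^{d_x}$, and $|\nabla^2\bar U_t(x)|\le C(1+|x|)^{p-2}$ locally uniformly in $t$, where $C$ may depend arbitrarily on $\y$;
\item[(ii)] if $n<N$, the function $\beta\mapsto\pair{Q_{n+1}(\cdot\,;\beta)}{\bar\mu_{t_{n+1}^-}}$ is finite and continuous on $\cB$.
\end{enumerate}
\end{assu}

\begin{exam}[LQG with controlled sensing]
Consider the linear quadratic Gaussian model of \cite[Example~2.3]{BBST}, with positive noise levels $\beta$. Let $\bar\beta$ be deterministic, and let $\bar\alpha$ be affine in the history with bounded coefficients. On each interval, $\bar U$ is then a quadratic polynomial in $(x,\y)$ with coefficients continuous in time. Moreover, $Q_{n+1}-c_{n+1}$ is a quadratic polynomial in $(x,\y,\beta)$. Both assumptions hold with $p=2$.
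\end{exam}

\subsection{Pontryagin optimality representation}

Call $t$ \emph{regular} for a path $\gamma\in L^p$ if
\[
\frac1\ve\int_t^{t+\ve}|\gamma_s-\gamma_t|^p\,\dl s\longrightarrow0\qquad\text{as }\ve\downarrow0 .
\]
Every point of right-continuity is regular. By Lebesgue's differentiation theorem, almost every point is regular.

\begin{theo}[Maximum principle on the belief space; {\cite[Proposition~2.11]{BBST}}]\label{thm:pmp}
Let $\bar u$ be needle optimal, and let Assumptions~\ref{as:data} and~\ref{as:reg} hold. Then $\bar\mu_0=\mu_0$ and $\bar U_T=g$. On each interval $(t_n,t_{n+1})$, $0\le n\le N$, and at each measurement time $t_{n+1}$, $0\le n<N$,
\begin{subequations}\label{eq:system}
\begin{align}
\partial_t\bar\mu_t(\cdot\mid\y)&=\G^*_{t,\bar\alpha_t(\y)}\,\bar\mu_t(\cdot\mid\y),\label{eq:fp}\\
\bar\mu_{t_{n+1}}(\dl x\mid\y,y)&=\frac{\pi_{n+1}(y\mid x,\y,\bar\beta_{n+1}(\y))}{L_{n+1}(y;\y)}\,\bar\mu_{t_{n+1}^-}(\dl x\mid\y),\label{eq:bayes}\\
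-\partial_t\bar U_t(x,\y)&=H_t\big(x,\y;\bar\alpha_t(\y)\big),\label{eq:back}\\
\bar U_{t_{n+1}^-}(x,\y)&=Q_{n+1}\big(x,\y;\bar\beta_{n+1}(\y)\big),\label{eq:jump}\\
\bar\alpha_t(\y)&\in\argmin_{a\in\cA}\ \pair{H_t(\cdot,\y;a)}{\bar\mu_t(\cdot\mid\y)},\label{eq:alpha}\\
\bar\beta_{n+1}(\y)&\in\argmin_{\beta\in\cB}\ \pair{Q_{n+1}(\cdot,\y;\beta)}{\bar\mu_{t_{n+1}^-}(\cdot\mid\y)},\label{eq:beta}
\end{align}
\end{subequations}
where $L_{n+1}(y;\y)=\pair{\pi_{n+1}(y\mid\cdot,\y,\bar\beta_{n+1}(\y))}{\bar\mu_{t_{n+1}^-}(\cdot\mid\y)}$. The precise meaning is as follows.
\begin{itemize}
\item For $\nu_n$-almost every $\y$, equation \eqref{eq:fp} holds weakly, \eqref{eq:bayes} holds where $0<L_{n+1}<\infty$, and \eqref{eq:jump} and \eqref{eq:beta} hold.
\item For $\nu_n$-almost every $\y$ and all $x$, the map $t\mapsto\bar U_t(x,\y)$ is locally absolutely continuous on $(t_n,t_{n+1})$. Its right derivative satisfies \eqref{eq:back} at every time regular for $\bar\alpha(\y)$.
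\item For every $t\in(t_n,t_{n+1})$, condition \eqref{eq:alpha} holds for $\nu_n$-almost every $\y$ such that $t$ is regular for $\bar\alpha(\y)$. In particular, it holds $\dl t\otimes\nu_n$-almost everywhere.
\end{itemize}
\end{theo}

Thus each action minimises its immediate cost plus its effect on the cost-to-go, averaged over what the controller believes at that moment.

\medskip\noindent\emph{Proof.} The proof is given in Appendix~\ref{app:proof}.

\begin{rem}[Every time and every history]\label{rem:everywhere}
Exceptional sets cannot be avoided for Borel policies, since changing $\bar u$ on a null set does not change $J$. The pointwise reading of \cite{BBST} relies on continuity when $[t,t+\ve)\times B_\ve$ shrinks to a point, and under such continuity we recover it.

Suppose that $\bar\alpha$ is right-continuous in time. Suppose also that the averages in \eqref{eq:alpha} and \eqref{eq:beta} are continuous in $\y$, both at each fixed action and at the actions of $\bar u$. Then every time is regular. Each inequality between $\bar u$ and a fixed action extends from a set of full measure to its closure. Hence \eqref{eq:alpha} and \eqref{eq:beta} hold for all $t$ and all $\y$ in the support of $\nu_n$. The continuity in Assumption~\ref{as:reg}(ii) is then unnecessary, because it serves only to choose one null set for all $\beta$. The proof of \eqref{eq:back} applies at every history for which Assumption~\ref{as:reg}(i) holds.
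\end{rem}

\subsection{Lagrangian representation}

In \cite[Proposition~2.12]{BBST}, system \eqref{eq:system} is also asserted with a multiplier $\lambda$ in place of $\bar U$, still with $\lambda_T=g$, but with the term
\begin{equation}\label{eq:extra}
\int_{\R^{d_y}}\pair{\lambda_{t_{n+1}}(\cdot,(\y,y))}{\bar\mu_{t_{n+1}}(\cdot\mid\y,y)}\;\pi_{n+1}(y\mid x,\y,\bar\beta_{n+1})\,\dl y
\end{equation}
subtracted from the right side of \eqref{eq:jump}. This term depends on $x$, so it can change the minimiser.

\begin{exam}[The normalisation term must be omitted]\label{ex:lagrange}
Let $T=2$, $N=1$, $t_1=1$ and $\cA=\R$, with no sensing choice. Take
\[
\dl X_t=\alpha_t\,\dl t,\qquad Y_1=X_1+\xi,\qquad f=\tfrac12a^2,\qquad c_1=0,\qquad g(x)=x,
\]
where $X_0$ and $\xi$ are independent standard Gaussians. Then $J=\E\int_0^2(\frac12\alpha_t^2+\alpha_t)\,\dl t$, so $\bar\alpha\equiv-1$ is optimal.

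The adjoint equation is the transport equation $\partial_t\lambda=\partial_x\lambda-\frac12$. From $\lambda_2(x)=x$ we get $\lambda_1(x)=x-\frac12$. The prior at time $1$ is $\mathcal N(-1,1)$, and the posterior mean is $(y-1)/2$. Hence \eqref{eq:extra} equals $x/2-1$, and $\lambda_{1^-}(x)=(x+1)/2$. The transport equation now forces $\lambda_t(x)=(x+1)/2$ on $(0,1)$. The averaged Hamiltonian there is $\frac12a^2+\frac12a$, whose only minimiser is $-\frac12\ne\bar\alpha_t$.
\end{exam}

The term \eqref{eq:extra} comes from differentiating the denominator $L_{n+1}$ in Bayes' rule with respect to the prior. However, $L_{n+1}$ is also the density of the new measurement, and the two factors cancel when the expectation is taken. With \eqref{eq:extra} removed, the Lagrangian system is Theorem~\ref{thm:pmp} with $\lambda=\bar U$.

\section{Conclusion}
\label{sec:conclusion}

\subsection*{Summary of contributions}
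Under Assumptions~\ref{as:data} and~\ref{as:reg}, both minimum conditions follow from one comparison of conditional costs. One short-time limit supplies both the adjoint equation and the continuous Hamiltonian.

\subsection*{Limitations}
As in \cite{BBST}, the generator acts on $\bar U$ classically, and the state regularity needed for this is a hypothesis. For discontinuous running costs, such as the obstacle penalties in the experiments of \cite{BBST}, Steps~1 and~2 below still apply. We do not claim \eqref{eq:back} or \eqref{eq:alpha} in that case.

\subsection*{Future directions}
The comparison \eqref{eq:compare} below involves no derivatives. It may therefore be a useful starting point for a nonsmooth version of the principle.

\appendix
\section{Proof of Theorem~\ref{thm:pmp}}
\label{app:proof}

The conditions $\bar\mu_0=\mu_0$ and $\bar U_T=g$ hold by definition.

\medskip\noindent
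\textbf{Step 1: the belief.}
We proceed by induction on $n$. The increments of $W$ after $t_n$ are independent of $(X_{t_n},\Y^{[n]})$. Given $\Y^{[n]}=\y$, the control is the deterministic path $\bar\alpha(\y)$. So a version of the belief up to $t_{n+1}^-$ is
\[
\pair{\varphi}{\bar\mu_t(\cdot\mid\y)}=\int\E^{\bar\alpha(\y)}_{t_n,x}[\varphi(X_t)]\;\bar\mu_{t_n}(\dl x\mid\y).
\]
For $\varphi\in C_c^2$, integrating \eqref{eq:dynkin} gives $\pair{\varphi}{\bar\mu_t}-\pair{\varphi}{\bar\mu_{t_n}}=\int_{t_n}^t\pair{\G_{s,\bar\alpha_s}\varphi}{\bar\mu_s}\,\dl s$, which is \eqref{eq:fp}. Next, $(Y_{t_{n+1}},X_{t_{n+1}},\Y^{[n]})$ has law
\[
\pi_{n+1}(y\mid x,\y,\bar\beta_{n+1}(\y))\,\dl y\;\bar\mu_{t_{n+1}^-}(\dl x\mid\y)\;\nu_n(\dl\y).
\]
Integrating out $x$ gives $\nu_{n+1}=L_{n+1}\,\dl y\,\nu_n(\dl\y)$, and dividing gives \eqref{eq:bayes}.

In particular, $\nu_n$ has no atoms for $n\ge1$. Also, the beliefs have finite $p$-th moments for almost every history. Prediction preserves this property by \eqref{eq:moment}, and updating preserves it because the posteriors average to the prior.

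\medskip\noindent
\textbf{Step 2: one comparison for both controls.}
For $t_n<t<t+\ve<t_{n+1}$ and a deterministic $\cA$-valued path $\gamma\in L^p$, put
\[
Q^\ve_t(x,\y;\gamma)=\E^\gamma_{t,x}\Big[\int_t^{t+\ve}f_s(X_s,\gamma_s)\,\dl s+\bar U_{t+\ve}(X_{t+\ve},\y)\Big].
\]
By the Markov property, this is the expected remaining cost of using $\gamma$ on $[t,t+\ve)$ and $\bar u$ afterwards. Likewise, $Q_{n+1}(x,\y;\beta)$ is the expected remaining cost of using $\beta$ at $t_{n+1}$ and $\bar u$ afterwards. Choosing the actions of $\bar u$ itself gives \eqref{eq:jump} and
\begin{equation}\label{eq:tower}
\bar U_t=Q^\ve_t(\cdot\,;\bar\alpha).
\end{equation}

An admissible needle $u$ on $B$ changes nothing before it starts, and nothing at all on the event $\{\Y^{[n]}\notin B\}$. Conditioning on the state and history at its start therefore gives $J(u)-J(\bar u)=\int_BD\,\dl\nu_n$. Here, according to the type of needle,
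\[
D(\y)=\pair{Q^\ve_t(\cdot\,;a)-\bar U_t}{\bar\mu_t}
\qquad\text{or}\qquad
D(\y)=\pair{Q_{n+1}(\cdot\,;\beta)-\bar U_{t_{n+1}^-}}{\bar\mu_{t_{n+1}^-}} .
\]
The function $D$ does not depend on $B$, and it is integrable on $B$ by admissibility.

Fix $(t,a)$ or $\beta$. Let $O$ be a $\delta$-ball from Definition~\ref{def:needle}, and let $\ve<\delta$. We claim that $D\ge0$ almost everywhere on $O$. For $n=0$ this is immediate. For $n\ge1$, take $B=(O\cap\{D<0\})\cup O'$, where $O'$ is a smaller concentric ball, and shrink $O'$. Since $\nu_n$ has no atoms, we get $\int_{O\cap\{D<0\}}D\,\dl\nu_n\ge0$, which proves the claim.

Countably many of the balls $O$ cover the space of histories. For a sensing needle, it follows that $D\ge0$ almost everywhere. Letting $\beta$ range over a countable dense subset of $\cB$, and using \eqref{eq:jump} and Assumption~\ref{as:reg}(ii), we obtain \eqref{eq:beta}. For the other type, take $\ve=1/k$ and use \eqref{eq:tower}. For each $(t,a)$ and $\nu_n$-almost every $\y$, we obtain
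\begin{equation}\label{eq:compare}
\pair{Q^{1/k}_t(\cdot\,;a)-Q^{1/k}_t(\cdot\,;\bar\alpha)}{\bar\mu_t}\ge0\qquad\text{for all large integers }k .
\end{equation}

\medskip\noindent
\textbf{Step 3: one short-time limit.}
Fix a history satisfying Assumption~\ref{as:reg}(i) and a path $\gamma$ as above. Keep all times in a compact subinterval of $(t_n,t_{n+1})$. The function
\[
F(s,r,x,a)=f_s(x,a)+\G_{s,a}\bar U_r(x)
\]
is continuous, and $|F|\le C(1+|x|+|a|)^p$. Dynkin's formula for the fixed function $\varphi=\bar U_{t+\ve}$ reads
\begin{equation}\label{eq:frozen}
Q^\ve_t(x;\gamma)-\bar U_{t+\ve}(x)=\int_t^{t+\ve}\E^\gamma_{t,x}\,F(s,t+\ve,X_s,\gamma_s)\,\dl s .
\end{equation}
By \eqref{eq:moment}, with $C$ independent of $t$, $\ve$ and $x$,
\begin{equation}\label{eq:bound}
|Q^\ve_t(x;\gamma)-\bar U_{t+\ve}(x)|\le C\int_t^{t+\ve}\big(1+|x|^p+|\gamma_s|^p\big)\,\dl s .
\end{equation}

Now fix $x$ and a time $t$ regular for $\gamma$, and let $\eta>0$. By the continuity and growth of $F$, there is $C_\eta$ such that, for all $s,r$ close enough to $t$ and all $(x',a)$,
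\[
|F(s,r,x',a)-F(t,t,x,\gamma_t)|\le\eta+C_\eta\big(|x'-x|^p+|a-\gamma_t|^p\big).
\]
Insert this in \eqref{eq:frozen} and divide by $\ve$. We have $\E^\gamma_{t,x}|X_s-x|^p\to0$ as $s\downarrow t$, by path continuity and \eqref{eq:moment}. The average of $|\gamma_s-\gamma_t|^p$ tends to $0$ because $t$ is regular. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:limit}
\lim_{\ve\downarrow0}\frac{Q^\ve_t(x;\gamma)-\bar U_{t+\ve}(x)}{\ve}=F(t,t,x,\gamma_t)=H_t(x;\gamma_t).
\end{equation}

\medskip\noindent
\textbf{Step 4: the adjoint equation and the condition on $\alpha$.}
Take $\gamma=\bar\alpha(\y)$ and use \eqref{eq:tower}. Then \eqref{eq:bound} shows that $t\mapsto\bar U_t(x)$ is locally absolutely continuous, and \eqref{eq:limit} is exactly \eqref{eq:back}.

Finally, fix $t$ and a countable dense set $\cA_0\subset\cA$. For almost every history, Step~3 applies, $\bar\mu_t$ has a finite $p$-th moment, and \eqref{eq:compare} holds for all $a\in\cA_0$. Take such a history for which $t$ is regular. Multiply \eqref{eq:compare} by $k$, and apply \eqref{eq:limit} to $\gamma\equiv a$ and to $\gamma=\bar\alpha$. The terms $\bar U_{t+1/k}$ cancel, and \eqref{eq:bound} dominates the integrand by $C(1+|x|^p)$. Therefore
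\[
\pair{H_t(\cdot\,;a)-H_t(\cdot\,;\bar\alpha_t)}{\bar\mu_t}\ge0\qquad\text{for all }a\in\cA_0 .
\]
The left side is continuous in $a$ by dominated convergence, so \eqref{eq:alpha} follows. For each history almost every time is regular, so Fubini's theorem gives \eqref{eq:alpha} for $\dl t\otimes\nu_n$-almost every $(t,\y)$. \qed

\end{document}
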